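# Offline Preference Optimization Without Degradation: Multiplicative Guarantees from the Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization on sparse or imbalanced offline data can return a policy that is worse than its reference. Pessimistic methods, including Robust DPO, bound this loss by an additive statistical error. We show that the error term can be removed. In the tabular Bradley–Terry–Luce model, we give a closed-form per-action reweighting whose reward distribution, averaged over the labels, stochastically dominates that of the reference. This holds for every reward vector, every comparison graph and every sample size $N$. For bounded rewards, the same rule secures a $1-\varepsilon$ fraction of the improvement made by the ideal policy at temperature $\beta$, at every reward threshold, once all effective resistances are below a constant times $\min\{\varepsilon\beta^2,1/\log N\}$. The scale $\beta^2$ is necessary on every graph up to a logarithm, and up to a constant for a uniform reference and small $\beta$. Finally, on graphs with polylogarithmically small resistances, we determine up to a logarithm the least regret that a non-degrading learner can have against each action. One learner attains it for all actions simultaneously.

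## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) aims to improve a reference policy using a fixed set of pairwise comparisons. When the comparisons are few or unevenly spread, it can do the opposite. Robust DPO (rDPO) (Anonymous) responds by reweighting each action with a penalty computed from the Laplacian of the comparison graph. Its authors bound the resulting value gap by the largest penalty divided by the temperature.

However, an additive bound does not rule out degradation. It says nothing when the available improvement is smaller than the statistical error, as happens with a good reference and limited data. In fact, both DPO and rDPO can lower the expected reward at every sample size (Proposition 8). A bound on the mean also allows the worst responses to become more frequent. We therefore ask whether a reweighting can guarantee a *fraction* of the ideal improvement, however small that improvement is, throughout the reward distribution.

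**Our approach.** We draw an anchor action from the reference and credit it with $1/\beta$ fictitious wins. We then forget which action received them and resample that action, weighting each candidate by the number of labelings that could explain the win totals. This operation never uses the reward, yet on average it is exactly reversible with respect to the unknown ideal policy. Our results are as follows.

1. The ideal improvement is a sum of nonnegative contributions from pairs of actions. Our rule collects an explicit nonnegative fraction of each one, without any coverage or boundedness assumption (Theorem 2).
2. Within a well-connected subgraph, the fraction lost on a pair is at most a constant times its effective resistance divided by $\beta^2$ (Theorem 3). No pair needs to be compared more than once.
3. No learner obtains a uniform fraction with substantially larger resistances (Theorem 5).
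4. A temperature-free variant has regret at most a transport distance between the comparator and the reference (Theorem 6). Against each single action, this is nearly optimal among non-degrading learners (Theorem 7).

## 2 Related Work

**Pessimistic Preference Optimization.** Zhu et al. (2023) and Zhan et al. (2024) optimize against confidence sets for the reward. Liu et al. (2024) and Huang et al. (2025) obtain single-policy coverage guarantees through regularization. Barla et al. (2026) do so in the tabular case through ensembles, with a fast rate for the regularized objective. These guarantees all have an additive error, and several cover function classes that ours do not. From rDPO we take the idea of a per-action reweighting governed by the comparison graph.

**Safe Improvement.** Safe policy improvement gives guarantees that hold with high probability or up to a tolerance (Thomas et al., 2015; Petrik et al., 2016; Laroche et al., 2019; Cheng et al., 2022). Exact improvement in expectation is known for incremental updates from observed payoffs (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004) and for classification (Bousquet et al., 2022). Comparisons pose a different difficulty. Two actions may never have been compared directly, so all evidence about their order involves the unknown rewards of other actions.

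**Comparison Graphs.** Estimation errors have been bounded through the Laplacian spectrum (Shah et al., 2016; Yang and Ma, 2026) and through effective resistance (Hendrickx et al., 2019; Chen, 2023). We need a different property, namely that the law of the win totals changes little under translation. Isaev et al. (2020) estimate the underlying orientation counts on well-mixing $n$-vertex graphs of average degree at least $n^{1/3+\epsilon}$. Our translation bound needs only logarithmically small resistances.

**Reversible Sampling.** Our construction is a data-augmentation step (Tanner and Wong, 1987). In the Gaussian case its correction has the form found in the penalty method of Ceperley and Dewing (1999). Cancelling unknown factors by an exchange also appears in Murray et al. (2006), and removing nuisance parameters by conditioning is classical (Lehmann and Scheffé, 1955). Fotakis et al. (2022) sample exactly from the Bradley–Terry weights, using a random and unbounded number of comparisons. To our knowledge, neither exact stochastic dominance nor a multiplicative guarantee was known for a fixed preference dataset on a general graph.

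## 3 Preliminaries

### 3.1 Setup and Notations

Prompts decouple in the tabular model, so we fix one and suppress it. There are $A\ge2$ actions, a reward vector $r\in\mathbb R^A$, and a reference policy $p=\pi_{\rm ref}$ with smallest entry $p_{\min}>0$. The value of a policy is $J(\pi)=\sum_a\pi_ar_a$.

The dataset consists of $N\ge1$ comparisons $e=\{i_e,j_e\}$, fixed in advance, which form a multigraph $G$. In the Bradley–Terry–Luce (BTL) model, $i_e$ wins with probability $\sigma(r_{i_e}-r_{j_e})$, independently across comparisons. Here $\sigma$ is the logistic function. When $r\in[-B,B]^A$, we write $\gamma=\sigma(2B)\sigma(-2B)$.

**Notations.** Let $\delta_a$ be the indicator vector of $a$, and let $L=\sum_e(\delta_{i_e}-\delta_{j_e})(\delta_{i_e}-\delta_{j_e})^\top$. The effective resistance is
$$R(a,b)=(\delta_a-\delta_b)^\top L^\dagger(\delta_a-\delta_b),$$
with $R(a,b)=\infty$ across components. Its maximum is $R_{\max}$, and $R(a,b)\ge1/N$ for $a\ne b$.

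To allow poorly covered actions, let $R_D(a,b)$ be the least resistance between $a$ and $b$ within a connected subgraph whose own resistances are all at most $D$. It is infinite if no such subgraph contains both actions. If $R_{\max}\le D$, then $R_D=R$.

For distributions we write $h^2(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. Total variation is at most $h$.

Let $W\in\mathbb Z^A$ count the wins of each action. Let $Z(w)$ be the number of labelings of $G$ with win vector $w$, which is zero if $w$ is unattainable. Then
$$\mathbb P_r(W=w)=Z(w)\,e^{\langle r,w\rangle-\psi(r)},\qquad \psi(r)=\sum_e\log(e^{r_{i_e}}+e^{r_{j_e}}),\tag{1}$$
and $\nabla^2\psi\preceq L/4$.

### 3.2 DPO, rDPO and Degradation

The ideal policy at temperature $\beta$ is $\pi^*_a\propto p_ae^{r_a/\beta}$. Tabular DPO substitutes the maximum likelihood estimate $\hat r$ for $r$. rDPO substitutes $\hat r-\kappa$, where $\kappa_a^2$ is of order $\gamma^{-2}(A+\log(1/\delta))L^\dagger_{aa}$ at confidence level $1-\delta$.

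A learner maps the labels to a policy $\hat\pi$. Its response, with the randomness of the labels included, has law $\bar\pi=\mathbb E_r\hat\pi$. Write $F_\pi(t)=\pi\{a:r_a>t\}$.

**Definition 1.** A learner is *$\alpha$-improving* on a set of rewards if, for every $r$ in that set and every $t$,
$$F_{\bar\pi}(t)-F_p(t)\ \ge\ \alpha\,\big(F_{\pi^*}(t)-F_p(t)\big).$$
It is *non-degrading* if this holds with $\alpha=0$.

The difference on the right is nonnegative. Integrating over $t$ gives $J(\bar\pi)-J(p)\ge\alpha(J(\pi^*)-J(p))$. Non-degradation says that bad responses do not become more likely, wherever the threshold for "bad" is placed.

## 4 Non-Degrading Preference Optimization

### 4.1 The Exchange Rule

Assume that $k=1/\beta$ is a positive integer. For other temperatures one can use $k=\lceil1/\beta\rceil$, since $F_{\pi^*}$ is nondecreasing in $1/\beta$.

**Algorithm 1** Exchange rule

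> **Inputs:** graph $G$, win vector $W$, reference $p$, integer $k$.
> Draw an anchor $b\sim p$.
> **Return** action $a$ with probability
> $$\hat K(b,a)=\frac{p_a\,Z(W+k\delta_b-k\delta_a)}{\sum_cp_c\,Z(W+k\delta_b-k\delta_c)}.\tag{2}$$

The denominator is at least $p_bZ(W)>0$. The resulting policy is $\hat\pi=p\hat K$. For each anchor, (2) reweights the reference action by action, as rDPO does. It uses neither a confidence level nor a reward bound.

Let $Q_a$ be the law of $W+k\delta_a$, and define the overlap
$$\rho_{ab}=\sum_z\sqrt{Q_a(z)Q_b(z)}=1-\tfrac12h^2(Q_a,Q_b).$$

**Theorem 2 (Pairwise guarantee).** *Let $G$, $p$ and $r\in\mathbb R^A$ be arbitrary, and let $u$ be nondecreasing. For $r_a>r_b$, set*
$$g_{ab}=(p_b\pi^*_a-p_a\pi^*_b)\,\big(u(r_a)-u(r_b)\big)\ \ge0 .$$
*Then the ideal policy and the exchange rule satisfy*
$$\mathbb E_{\pi^*}u(r)-\mathbb E_pu(r)=\sum_{r_a>r_b}g_{ab},\qquad \mathbb E_{\bar\pi}u(r)-\mathbb E_pu(r)\ \ge\sum_{r_a>r_b}\rho_{ab}^2\,g_{ab}.$$
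*In particular, the rule is non-degrading on $\mathbb R^A$. Moreover,*
$$\mathbb E\,h^2(\hat\pi,\pi^*)\le4\sum_{a,b}\pi^*_ap_b\,h^2(Q_a,Q_b).$$

A poorly compared pair can forfeit its own contribution, but it never subtracts from the others. The rule can also gain from very sparse data. If $k$ edge-disjoint paths join $a$ and $b$, then $\rho_{ab}>0$, because reversing a consistently oriented path moves one win between its endpoints.

### 4.2 Finite-Sample and Resistance Guarantees

Our main technical result bounds the overlap by the geometry of the graph.

**Theorem 3 (Resistance bound).** *Let $r\in[-B,B]^A$ and $D_1=\gamma/(8\log_2(4N))$. For all $a,b$,*
$$1-\rho_{ab}^2\ \le\ h^2(Q_a,Q_b)\ \le\ \frac{9R_{D_1}(a,b)}{\gamma\beta^2}.$$

With Gaussian observations, one would translate the data along an electrical flow. Binary labels cannot absorb a fractional flow. Appendix A.2 instead expands the translation as a multilinear polynomial in the labels, using at each step an electrical flow on the comparisons not yet used.

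Combining Theorems 2 and 3 gives the following.

**Corollary 4 (Multiplicative guarantee).** *Let $r\in[-B,B]^A$.*

*(a) If $R_{\max}\le\min\{\varepsilon\gamma\beta^2/9,\,D_1\}$, then the exchange rule is $(1-\varepsilon)$-improving. In particular,*
$$J(\pi^*)-\mathbb EJ(\hat\pi)\ \le\ \varepsilon\,\big(J(\pi^*)-J(p)\big).$$

*(b) On any graph, put $\mathcal C=\sum_{a,b}\pi_a^*p_b\min\{1,\,9R_{D_1}(a,b)/(\gamma\beta^2)\}$. Then*
$$J(\pi^*)-\mathbb EJ(\hat\pi)\le2B\,\mathcal C,\qquad \mathbb E\|\hat\pi-\pi^*\|_{\rm TV}^2\le8\,\mathcal C.$$

For comparison, the high-probability value bound stated for rDPO is of order at least $B\sqrt{AR_{\max}}/(\gamma\beta)$. Our expected gap is linear in resistance and has no factor $A$. In part (a) it also vanishes with the available improvement.

**Remark (Replicated designs).** Suppose the data consist of $T$ independent copies of a graph that satisfies (a) with $\varepsilon=1/2$. Applying (2) once per copy, with each output as the next anchor, is $(1-2^{-T})$-improving (Appendix A.1). For a graph of fixed shape, the expected relative gap can therefore decay exponentially in $N$.

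The resistance condition cannot be substantially weakened on any graph.

**Theorem 5 (Necessity).** *Suppose some learner is $\alpha$-improving on $[-B,B]^A$, where $\alpha,B>0$.*

*(a) Then $R_{\max}\le2\beta^2\log(1/p_{\min})/\alpha^2$.*

*(b) If also $p$ is uniform, $\alpha\ge3/4$ and $B\ge\beta(\log A+6)$, then $R_{\max}\le21\beta^2$.*

Take a uniform reference, a fixed $B$, and $\beta\le\min\{B/(\log A+6),\,(\log_24N)^{-1/2}\}$. Then the threshold for a $3/4$-improving learner to exist is $R_{\max}\asymp\beta^2$, on every graph.

### 4.3 Optimal Regret Without Degradation

We now drop the temperature and compete with arbitrary policies. The next rule selects a move pessimistically for each anchor, and balances it by a small reverse move on another dataset. Set $\Lambda=\lceil2\log(8N/p_{\min})\rceil$.

**Algorithm 2** Compensated rule

> For each anchor $b$ and attainable win vector $w$, maximize the score
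> $$\frac1k\Big(\log\frac{Z(w+k\delta_b-k\delta_a)}{Z(w)}-2\Lambda\Big)\tag{3}$$
> over $a\ne b$ and $1\le k\le N$, breaking ties in a fixed way. If the maximum is positive, call $(b,w,a,w')$ a *move*, where $w'=w+k\delta_b-k\delta_a$.
>
> Given $W$, start from $p$.
> For each move with $w=W$, transfer mass $(1-e^{-\Lambda})p_b$ from $b$ to $a$.
> For each move with $w'=W$, transfer mass $(1-e^{-\Lambda})p_bZ(w)/Z(w')$ from $a$ to $b$.
> **Return** the resulting vector $\hat\pi$.

**Theorem 6 (Transport bound).** *Algorithm 2 always returns a probability vector and is non-degrading on $\mathbb R^A$. Let $D_2=\gamma^2/(200\Lambda^2)$ and*
$$d(a,b)=\min\Big\{2B,\ \frac{100}{\gamma}\sqrt{\Lambda R_{D_2}(a,b)}\Big\}.$$
*For every $r\in[-B,B]^A$ and every policy $\pi$,*
$$J(\pi)-\mathbb EJ(\hat\pi)\ \le\ \min_\nu\sum_{a\ne b}\nu(b,a)\Big(d(a,b)+\frac BN\Big),$$
*where $\nu$ ranges over the couplings of $b\sim p$ and $a\sim\pi$.*

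**Theorem 7 (Regret lower bound).** *Fix any $G$, $p$ and action $a$, and let $\ell=\max\{1,\log(1/p_{\min})\}$. There is $r\in[-B,0]^A$, with $a$ optimal, such that every learner that is non-degrading on $[-B,B]^A$ satisfies*
$$r_a-\mathbb EJ(\hat\pi)\ \ge\ \frac14\sum_bp_b\min\Big\{B,\sqrt{R(a,b)/\ell}\Big\}.$$

Consequently, when $R_{\max}\le D_2$, the least worst-case regret of a non-degrading learner against $a$ is
$$\sum_bp_b\min\big\{B,\sqrt{R(a,b)}\big\}$$
within a factor $O(\Lambda/\gamma)$. Algorithm 2 attains this for all $a$ at once, while the lower bound applies even to learners tailored to $a$.

This gives a reason for per-action pessimism. The average of the individual radii $\sqrt{R(a,b)}$ can be much larger than the ellipsoidal radius $\|\delta_a-p\|_{L^\dagger}$. Theorem 7 shows that protecting the whole reward distribution forces the larger quantity.

## 5 Examples

### 5.1 Two Actions

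With one comparison and $k=1$, the exchange rule keeps the anchor if it won and otherwise redraws from $p$. Thus $\bar\pi_1-p_1=p_1p_2\tanh((r_1-r_2)/2)$, which always has the correct sign. The plug-in methods behave differently.

**Proposition 8.** *Let $A=2$ and $p_1>1/2$. For every $N$ and $\beta$, there are arbitrarily small rewards under which both DPO and rDPO have $\mathbb EJ(\hat\pi)<J(p)$.*

*Proof.* By symmetry $\kappa_1=\kappa_2$. Both methods therefore output $\hat\pi_1=\sigma(c+X)$, with $c=\log(p_1/p_2)>0$ and $X=(\hat r_1-\hat r_2)/\beta\in[-\infty,\infty]$. At $r=0$, the variable $X$ is symmetric and not identically zero. Since
$$\sigma(c+x)+\sigma(c-x)=1+\frac{\sinh c}{\cosh c+\cosh x},$$
we get $\bar\pi_1<p_1$. By continuity this persists when $r_1-r_2$ is small and positive. □

### 5.2 Linear Rewards

Let $r_a=\langle\theta,\phi_a\rangle$ on some prompt, which need not appear in the data. Suppose the data have a sufficient statistic $S$ with density $Z(s)e^{\langle\theta,s\rangle-\psi(\theta)}$ with respect to counting or Lebesgue measure. In (2) and in the definition of $Q_a$, replace $W$ by $S$ and $\delta_a$ by $\phi_a$.

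**Proposition 9.** *(a) Theorem 2 holds for this rule at every real $k=1/\beta>0$.*

*(b) Suppose reward differences are observed with standard Gaussian noise and an invertible design matrix $\Sigma$. With $\hat r$ the least-squares estimate, the rule is*
$$\hat K(b,a)\propto p_a\exp\Big(\frac{\hat r_a-\kappa_b(a)}{\beta}\Big),\qquad\kappa_b(a)=\frac{\|\phi_a-\phi_b\|^2_{\Sigma^{-1}}}{2\beta},$$
*and $\rho_{ab}^2=\exp(-\|\phi_a-\phi_b\|^2_{\Sigma^{-1}}/4\beta^2)$.*

*(c) Consider BTL labels, with $S$ the sum of the winners' features, and a prompt with two actions and $\phi_1\ne\phi_2$. Suppose no two distinct attainable values of $S$ differ by a multiple of $\phi_1-\phi_2$. Then every learner that is non-degrading near $\theta=0$ has $\bar\pi=p$ for all $\theta$.*

In (b), the exchange rule is exactly rDPO with a random anchor and a variance penalty in place of a confidence radius. Part (c) limits exact guarantees under function approximation. On a two-action prompt, if the exchange rule cannot move at any temperature, then no non-degrading learner gains anything.

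## 6 Conclusion

Limited preference data need not cause any degradation on average over the labels. A reversible per-action reweighting preserves the reference's reward distribution on every graph, and recovers almost all of the ideal improvement once resistances are small on the scale $\beta^2$. Effective resistance also governs the lower bounds, both for this multiplicative guarantee and for the regret of non-degrading learners.

## Limitations

Dominance concerns the mean policy $\bar\pi$, not each realized dataset. For independently labeled prompts with weights $\omega_s$, Hoeffding's inequality shows that the realized average reward falls below its mean by more than $B\sqrt{2\log(1/\delta)\sum_s\omega_s^2}$ with probability at most $\delta$.

We assume a correctly specified model and a non-adaptive graph. The resistance upper bounds need a subgraph with logarithmically or polylogarithmically small resistances, and logarithmic gaps remain in Theorems 5(a), 6 and 7.

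The count $Z(w)$ equals $1/\prod_aw_a!$ times the number of perfect matchings between the comparisons and $w_a$ copies of each action $a$, where a comparison may be matched to its own endpoints. The algorithm of Jerrum et al. (2004) therefore approximates (2) to relative error $\xi$ in time polynomial in $N$, $A$ and $1/\xi$. This adds an $O(\xi)$ error to the tail probabilities. We do not give an exact polynomial-time implementation or experiments.

## References

Anonymous. Robust direct preference optimization is effective in offline learning. ACL submission.

A. Barla, E. Nevali, L. Viano, and V. Cevher. 2026. Provably avoiding over-optimization in direct preference optimization without knowing the data distribution. arXiv:2602.06239.

T. Börgers, A. Morales, and R. Sarin. 2004. Expedient and monotone learning rules. *Econometrica*.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. 2022. Monotone learning. *COLT*.

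D. Ceperley and M. Dewing. 1999. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*

Y. Chen. 2023. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

C.-A. Cheng, T. Xie, N. Jiang, and A. Agarwal. 2022. Adversarially trained actor critic for offline reinforcement learning. *ICML*.

C. Dwork and A. Roth. 2014. *The Algorithmic Foundations of Differential Privacy*.

D. Fotakis, A. Kalavasis, and C. Tzamos. 2022. Perfect sampling from pairwise comparisons. arXiv:2211.12868.

J. Hendrickx, A. Olshevsky, and V. Saligrama. 2019. Graph resistance and learning from pairwise comparisons. *ICML*.

A. Huang et al. 2025. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. *ICLR*.

M. Isaev, T. Iyer, and B. McKay. 2020. Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. arXiv:1908.01309.

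M. Jerrum, A. Sinclair, and E. Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*.

S. Lakshmivarahan and M. Thathachar. 1973. Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. Syst. Man Cybern.*

R. Laroche, P. Trichelair, and R. Tachet des Combes. 2019. Safe policy improvement with baseline bootstrapping. *ICML*.

E. Lehmann and H. Scheffé. 1955. Completeness, similar regions, and unbiased estimation, II. *Sankhyā*.

Z. Liu et al. 2024. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. *NeurIPS*.

I. Murray, Z. Ghahramani, and D. MacKay. 2006. MCMC for doubly-intractable distributions. *UAI*.

R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

M. Petrik, Y. Chow, and M. Ghavamzadeh. 2016. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*.

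R. Rafailov et al. 2023. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.

N. Shah et al. 2016. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*.

M. Tanner and W. Wong. 1987. The calculation of posterior distributions by data augmentation. *JASA*.

P. Thomas, G. Theocharous, and M. Ghavamzadeh. 2015. High confidence policy improvement. *ICML*.

Y. Yang and C. Ma. 2026. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

W. Zhan, M. Uehara, N. Kallus, J. Lee, and W. Sun. 2024. Provable offline preference-based reinforcement learning. *ICLR*.

B. Zhu, M. Jordan, and J. Jiao. 2023. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## A Theoretical Results

### A.1 Reversibility

**Proof of Theorem 2: Pairwise guarantee.** By (1),
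$$Q_a(z)=Z(z-k\delta_a)\,e^{\langle r,z\rangle-kr_a-\psi(r)}.$$
The factor $e^{-kr_a}$ cancels the tilt in $\pi^*_a$. Hence, for fixed $z$, the product $\pi^*_aQ_a(z)$ is proportional to $p_aZ(z-k\delta_a)$.

Put $Q=\sum_c\pi^*_cQ_c$ and $P(a\mid z)=\pi^*_aQ_a(z)/Q(z)$. Then $\hat K(b,a)=P(a\mid W+k\delta_b)$, so
$$K(b,a):=\mathbb E\hat K(b,a)=\pi^*_a\Gamma_{ab},\qquad\Gamma_{ab}=\sum_{z:\,Q(z)>0}\frac{Q_a(z)Q_b(z)}{Q(z)}.$$
The matrix $\Gamma$ is symmetric. Cauchy–Schwarz gives $\rho_{ab}^2\le\Gamma_{ab}\sum_zQ(z)=\Gamma_{ab}$. Pairing the terms $(a,b)$ and $(b,a)$,
$$\mathbb E_{\bar\pi}u(r)-\mathbb E_pu(r)=\sum_{a,b}p_b\pi^*_a\Gamma_{ab}\big(u(r_a)-u(r_b)\big)=\sum_{r_a>r_b}\Gamma_{ab}\,g_{ab}.\tag{4}$$
Each $g_{ab}$ is nonnegative because $\pi^*_a/p_a$ increases with $r_a$. The same computation with $\Gamma\equiv1$ gives the formula for $\pi^*$. Taking $u$ to be the indicator of $(t,\infty)$ gives non-degradation.

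For the last claim, fix $b$ and let $V_b=\sum_a\pi^*_ah^2(Q_a,Q_b)$. Consider three laws of the pair $(a,z)$:
$$Q_b(z)P(a\mid z),\qquad Q(z)P(a\mid z)=\pi^*_aQ_a(z),\qquad\pi^*_aQ_b(z).$$
The squared Hellinger distance between the first two is $h^2(Q_b,Q)$, which is at most $V_b$ by convexity. Between the last two it equals $V_b$. Between the first and third it equals $\mathbb Eh^2(\hat K(b,\cdot),\pi^*)$, which is therefore at most $4V_b$. Averaging over $b\sim p$ and using convexity again finishes the proof. □

**Replicated designs.** Suppose $\Gamma\ge1/2$ entrywise. Write $K=\frac12\mathbf 1\pi^{*\top}+\frac12K'$, where $K'$ is stochastic and preserves $\pi^*$. The $T$-step mean kernel is
$$K^T=(1-2^{-T})\mathbf 1\pi^{*\top}+2^{-T}(K')^T.$$
It is reversible with respect to $\pi^*$. So (4) applies with a symmetric $\Gamma\ge1-2^{-T}$.

### A.2 Translating the Win Vector

Let $y_e$ indicate that $i_e$ wins, and put $q_e=\mathbb Ey_e$ and $v_e=q_e(1-q_e)$. For $r\in[-B,B]^A$ we have $v_e\ge\gamma$. Let $\chi_e=(y_e-q_e)/\sqrt{v_e}$. The products $\prod_{e\in I}\chi_e$, over sets $I$ of comparisons, are orthonormal.

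**Lemma 10 (Moving one win).** *Let $r\in[-B,B]^A$. Let $H$ be a connected subgraph on $n$ vertices whose resistances are at most $D$. Let $m\ge1$ be an integer with $\lambda:=2mD/\gamma\le1/4$. Fix $a\ne b$ in $H$, at resistance $R$ in $H$.*

*There are homogeneous multilinear polynomials $\Phi_t$ of degree $t$ in $\chi$, for $1\le t<m$, with $\mathbb E\Phi_t^2\le\lambda^{t-1}R/\gamma$, such that $\Phi=\sum_{t<m}\Phi_t$ satisfies*
$$\sum_z\Big|\mathbb P(W+\delta_a=z)-\mathbb E\big[(1+\Phi)\,\mathbb I\{W+\delta_b=z\}\big]\Big|\le\sqrt{n\lambda^{m-1}R/\gamma}.\tag{5}$$

*Proof.* **Generating functions.** Introduce formal variables $x_1,\dots,x_A$, and set
$$M_e=q_ex_{i_e}+(1-q_e)x_{j_e},\qquad M=\prod_eM_e=\mathbb E\,x^W,\qquad\xi_e=\frac{\sqrt{v_e}\,(x_{i_e}-x_{j_e})}{M_e}.$$
The expectation of $\chi_e$ times the variable of the winner of $e$ is $\sqrt{v_e}(x_{i_e}-x_{j_e})$. By independence, every multilinear polynomial $\Psi$ therefore satisfies
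$$M\,\Psi(\xi)=\mathbb E[\Psi(\chi)\,x^W].\tag{6}$$

**Expansion.** Let $I$ be a set of fewer than $m$ edges of $H$. Each edge of $H$ satisfies $(\delta_{i_e}-\delta_{j_e})(\delta_{i_e}-\delta_{j_e})^\top\preceq DL_H$. Hence $L_{H\setminus I}\succeq(1-mD)L_H\succeq L_H/2$, and $H\setminus I$ is connected with resistances at most $2D$.

For a vertex $c$ of $H$, let $f$ be the unit electrical flow from $c$ to $b$ in $H\setminus I$. Put $s^{c,I}_e=f_e/\sqrt{v_e}$. Then
$$\sum_e(s_e^{c,I})^2\le2D/\gamma,\qquad\sum_e(s_e^{a,\emptyset})^2\le R/\gamma.$$
Flow conservation gives $x_c-x_b=\sum_ef_e(x_{i_e}-x_{j_e})$, that is,
$$x_c=x_b+\sum_{e\in H\setminus I}s_e^{c,I}\,\xi_e\,\big(q_ex_{i_e}+(1-q_e)x_{j_e}\big).\tag{7}$$

A *chain* of length $t$ consists of distinct edges $e_1,\dots,e_t$ of $H$ and an endpoint $c_j$ of each $e_j$. Set $c_0=a$. Let $\omega_j\in\{q_{e_j},1-q_{e_j}\}$ be the coefficient of $x_{c_j}$ in $M_{e_j}$, and let
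$$s_j=s_{e_j}^{\,c_{j-1},\{e_1,\dots,e_{j-1}\}}.$$
Define $\Phi_{t,c}(\xi)$ as the sum of $\prod_{j\le t}\omega_js_j\xi_{e_j}$ over the chains with $c_t=c$, and put $\Phi_t=\sum_c\Phi_{t,c}$. These polynomials are multilinear because the edges of a chain are distinct.

Apply (7) $m$ times, starting from $x_a$ and each time adding the edge just used to $I$. This yields
$$x_a=x_b\Big(1+\sum_{t<m}\Phi_t(\xi)\Big)+\sum_cx_c\,\Phi_{m,c}(\xi).\tag{8}$$

**Norms.** For an ordered edge sequence $\mathbf e$ of length $t$, let $C(\mathbf e)=\sum_{c_1,\dots,c_t}\prod_j\omega_j|s_j|$. The weights $\prod_j\omega_j$ sum to one over the choices of endpoints. Jensen's inequality gives $C(\mathbf e)^2\le\sum_{c_1,\dots,c_t}\prod_j\omega_js_j^2$. Summing from the last edge to the first,
$$\sum_{\mathbf e}C(\mathbf e)^2\le(R/\gamma)(2D/\gamma)^{t-1}.$$
Each monomial arises from at most $t!\le m^{t-1}$ orderings. By Cauchy–Schwarz and orthonormality, both $\mathbb E\Phi_t(\chi)^2$ and $\sum_c\mathbb E\Phi_{t,c}(\chi)^2$ are at most $\lambda^{t-1}R/\gamma$.

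Finally, multiply (8) by $M$, use (6), and compare coefficients of $x^z$. The left side of (5) is at most $\sum_c\mathbb E|\Phi_{m,c}(\chi)|$. Cauchy–Schwarz over the $n$ vertices gives (5). □

**Proof of Theorem 3: Resistance bound.** The first inequality is $1-\rho_{ab}^2\le2(1-\rho_{ab})$. For the second, we may assume that $a\neq b$ and that a subgraph $H$ attains $R=R_{D_1}(a,b)<\infty$.

Apply Lemma 10 with $m=\lceil\log_2N\rceil+1\le\log_2(4N)$, so that $\lambda\le1/4$. Since $n\le2N$, $\lambda^{m-1}\le N^{-2}$ and $R/\gamma\ge4/N$, the right side of (5) is at most $R/\gamma$.

Let $\mu_c$ be the law of $W+\delta_c$, and let $g(z)=\mathbb E[\Phi\mid W+\delta_b=z]$, with $g=0$ off the support of $\mu_b$. Then
$$\|g\|_{L^2(\mu_b)}\le2\sqrt{R/\gamma},\qquad\|\mu_a-(1+g)_+\mu_b\|_1\le R/\gamma.$$
Taking the positive part only reduces the error, since $\mu_a\ge0$. We now use $(\sqrt s-\sqrt t)^2\le|s-t|$ and $|\sqrt{(1+g)_+}-1|\le|g|$. The triangle inequality through $(1+g)_+\mu_b$ gives $h(\mu_a,\mu_b)\le3\sqrt{R/\gamma}$.

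Hellinger distance is invariant under translation, and $Q_a$ is obtained from $Q_b$ by $k$ translations by $\delta_a-\delta_b$. Hence $h(Q_a,Q_b)\le3k\sqrt{R/\gamma}$. □

**Proof of Corollary 4.** In (a), $\rho^2_{ab}\ge1-\varepsilon$ for every pair, so Theorem 2 applies directly. In (b), take $u(t)=t$. Then $g_{ab}\le2B\pi_a^*p_b$, and the value gap is at most $\sum(1-\rho_{ab}^2)g_{ab}\le 2B\mathcal C$. The total variation bound follows from the last claim of Theorem 2 and $h^2\le2$. □

### A.3 Necessity of Small Resistance

**Proof of Theorem 5.** The map $r\mapsto\bar\pi(r)$ is smooth, because there are finitely many labelings. If $a$ is the unique best action, a threshold just below $r_a$ gives
$$\bar\pi_a-p_a\ge\alpha(\pi^*_a-p_a).\tag{9}$$
By continuity, (9) extends to ties in the interior of the box. At $r=0$ it holds for every $a$, so $\bar\pi(0)=p$.

(a) Let $v$ be a vector that attains its maximum at $a$. Differentiating (9) along $r=tv$ at $t=0^+$ gives
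$$\mathbb E_0[\hat\pi_aX]\ge\frac{\alpha p_a}{\beta}\big(v_a-\langle p,v\rangle\big),\qquad X=\langle v,W-\mathbb E_0W\rangle.$$
By (1), $\mathbb E_0e^{sX}\le e^{s^2v^\top Lv/8}$. Since $0\le\hat\pi_a\le1$ and $\mathbb E_0\hat\pi_a=p_a$, Jensen's inequality yields
$$\exp\big(s\,\mathbb E_0[\hat\pi_aX]/p_a\big)\le e^{s^2v^\top Lv/8}/p_a.$$
Optimizing over $s>0$,
$$\alpha\big(v_a-\langle p,v\rangle\big)\le\beta\sqrt{\tfrac12\,v^\top Lv\,\log(1/p_a)}.$$
Taking $v$ to be the indicator of the component of $a$ shows that $G$ is connected.

Now take $v=L^\dagger(\delta_a-p)$. For $c\ne a$ we have $(Lv)_c<0$, so $v$ can be maximal only at $a$. Also $v_a-\langle p,v\rangle=v^\top Lv=\|\delta_a-p\|^2_{L^\dagger}$. Therefore
$$\|\delta_a-p\|^2_{L^\dagger}\le\frac{\beta^2\log(1/p_a)}{2\alpha^2}$$
for every $a$. The triangle inequality proves (a).

(b) Fix $a\ne b$. Let $v$ be the function with $v_a=1$ and $v_b=-1$ that is harmonic elsewhere. Then $|v|\le1$ and $v^\top Lv=4/R(a,b)$. Put
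$$r^\pm=\beta(\log A+4)(\delta_a+\delta_b)\pm2\beta v\ \in[-B,B]^A.$$
Under $r^+$, action $a$ is the unique best and $\pi^*_a\ge1/(1+2e^{-4})\ge0.96$. So (9) gives $\bar\pi_a\ge0.72$. Symmetrically, $\bar\pi_a\le0.28$ under $r^-$.

The two laws of the labels are thus at total variation distance at least $0.44$. By (1), their KL divergence is at most $(4\beta)^2v^\top Lv/8=8\beta^2/R(a,b)$. Pinsker's inequality gives $2(0.44)^2\le8\beta^2/R(a,b)$, and hence $R(a,b)\le21\beta^2$. □

### A.4 Regret Bounds

**Proof of Theorem 6: Transport bound.** Write $\mu(w)=\mathbb P(W=w)$ and $\theta_{ab}=r_a-r_b$.

**Feasibility.** Action $a$ sends at most $(1-e^{-\Lambda})p_a$ in its own move. For each $b$ it makes at most $N$ reverse transfers, one per value of $k$. Each has size at most $p_be^{-2\Lambda}$, because the score (3) of a move is positive. Their total is at most $Ne^{-2\Lambda}\le e^{-\Lambda}p_a$. So $\hat\pi$ is a probability vector.

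**Non-degradation.** By (1), the expected net transfer from $b$ to $a$ due to a move is
$$(1-e^{-\Lambda})p_b\Big(\mu(w)-\mu(w')\frac{Z(w)}{Z(w')}\Big)=(1-e^{-\Lambda})\,p_b\,\mu(w)\big(1-e^{-k\theta_{ab}}\big).$$
This has the sign of $\theta_{ab}$, so net mass moves only toward higher rewards. Moreover,
$$J(\bar\pi)-J(p)=(1-e^{-\Lambda})\sum_bp_b\,\mathbb E\big[\theta_{ab}(1-e^{-k\theta_{ab}})\big].\tag{10}$$
Here $(a,k)$ is the choice made for $(b,W)$, and the integrand is zero if there is no move. The integrand is always nonnegative.

**A lower bound on the score.** Let $r\in[-B,B]^A$, and fix $a\ne b$ with $R=R_{D_2}(a,b)<\infty$. Apply Lemma 10 with $m=5\Lambda$, so that $m\lambda/\gamma\le1/4$.

We use hypercontractivity in the following form (O'Donnell, 2014, Theorem 10.21). If $\Psi$ has degree at most $t$ in independent binary variables whose outcomes all have probability at least $\gamma$, then $\|\Psi\|_m\le(m/\gamma)^{t/2}\|\Psi\|_2$ for $m\ge2$. Summing over $t$ gives $\|\Phi\|_m\le2\sqrt{mR}/\gamma$.

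Set $\eta=2e\sqrt{mR}/\gamma$, which is less than $1$. Then
$$\mathbb E(|\Phi|-\eta)_+\le\eta^{1-m}\,\mathbb E|\Phi|^m\le e^{-5\Lambda}.$$
The right side of (5) is at most $2\sqrt A\,2^{-5\Lambda}$. Since $\Lambda\ge2\log(8A)$, these two errors sum to at most $e^{-3\Lambda}$. Lemma 10, with $a$ and $b$ interchanged, therefore gives
$$\mu(E)\le e^\eta\mu(E+\delta_b-\delta_a)+e^{-3\Lambda}\qquad\text{for all }E\subseteq\mathbb Z^A.$$

Let $k_0=\lfloor\Lambda/\eta\rfloor\ge\Lambda/(2\eta)$. Since $1/N\le R\le1/\Lambda$, we have $k_0\le\sqrt{\Lambda/R}\le N$. Iterating $k_0$ times, as in group privacy (Dwork and Roth, 2014),
$$\mu(E)\le e^\Lambda\big(\mu(E+k_0\delta_b-k_0\delta_a)+e^{-2\Lambda}\big).\tag{11}$$

Define $U_{c,k}(w)=\mu(w+k\delta_b-k\delta_c)/\mu(w)$. By (1), the score of the candidate $(c,k)$ equals
$$\theta_{cb}+\frac{\log U_{c,k}-2\Lambda}{k}.\tag{12}$$
Apply (11) to $E=\{w:\mu(w)>0,\ U_{a,k_0}(w)<e^{-2\Lambda}\}$. Its translate has mass at most $e^{-2\Lambda}$, so $\mu(E)\le2e^{-\Lambda}$. Outside $E$, the score of $(a,k_0)$ is at least
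$$\theta_{ab}-8\eta\ \ge\ \theta_{ab}-100\sqrt{\Lambda R}/\gamma.$$

**The gain from each anchor.** Let $G_b=\max_a\{\theta_{ab}-d(a,b)\}\in[0,2B]$. Suppose $G_b>0$. The maximizer then has $d(a,b)<2B$, so the previous step applies to it. Thus the best score is at least $G_b$, except with probability $2e^{-\Lambda}$.

Also $\mathbb EU_{c,k}\le1$. By Markov's inequality, all $U_{c,k}$ are at most $e^\Lambda$, except with probability $ANe^{-\Lambda}$.

When both events hold, a move $(c,k)$ is made, and (12) gives $\theta_{cb}\ge G_b+\Lambda/k$. The integrand in (10) is then at least $(1-e^{-\Lambda})G_b$. Since $(AN+4)e^{-\Lambda}\le1/(2N)$,
$$J(\bar\pi)-J(p)\ge\Big(1-\frac1{2N}\Big)\sum_bp_bG_b.$$

For any coupling $\nu$ of $p$ and $\pi$, the inequality $\theta_{ab}\le G_b+d(a,b)$ gives
$$J(\pi)-J(p)=\sum_{a\ne b}\nu(b,a)\theta_{ab}\le\Big(1-\frac1{2N}\Big)\sum_bp_bG_b+\sum_{a\ne b}\nu(b,a)\Big(d(a,b)+\frac BN\Big).$$
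Subtracting the last two displays proves the theorem. □

**Proof of Theorem 7: Regret lower bound.** Put $\Delta_c=\min\{B,\sqrt{R(a,c)/\ell}\}$ and $r=-\Delta$. The regret is $\sum_b\bar\pi_b(r)\Delta_b$, so it suffices to prove $\bar\pi_b(r)\ge p_b/4$ for every $b\ne a$.

Suppose first that $b$ is connected to $a$. Let $v$ satisfy $v_a=0$ and $v_b=1$, be harmonic elsewhere in their component, and vanish outside it. Then $v^\top Lv=1/R(a,b)$. The maximum principle and Cauchy–Schwarz give
$$0\le v_c\le\min\Big\{1,\sqrt{R(a,c)/R(a,b)}\Big\}.$$
If $b$ is not connected to $a$, let $v$ be the indicator of the component of $b$.

In both cases, $u=\Delta_bv$ satisfies $0\le u\le\Delta$ and $u^\top Lu\le1/\ell$. Hence $r'=r+u$ lies in $[-B,0]^A$ and has $r'_b=0$, so $b$ is a best action under $r'$. Raising $r'_b$ slightly and passing to the limit, non-degradation gives $\bar\pi_b(r')\ge p_b$.

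Let $Y=d\mathbb P_{r'}/d\mathbb P_r$. Since $\nabla^2\psi\preceq L/4$,
$$\log\mathbb E_rY^{1+\ell}=\psi(r+(1+\ell)u)-(1+\ell)\psi(r+u)+\ell\psi(r)\le\frac{\ell(1+\ell)}8u^\top Lu\le\frac{1+\ell}8.$$
Hölder's inequality and $\hat\pi_b\le1$ give
$$p_b\le\mathbb E_r[\hat\pi_bY]\le e^{1/8}\,\bar\pi_b(r)^{\ell/(1+\ell)}.$$
Because $p_b^{1/\ell}\ge e^{-1}$ and $\ell\ge1$, it follows that $\bar\pi_b(r)\ge e^{-5/4}p_b\ge p_b/4$. □

### A.5 Linear Rewards

**Proof of Proposition 9.** (a) Both base measures are translation invariant. So $S+k\phi_a$ has density $Z(z-k\phi_a)e^{\langle\theta,z\rangle-kr_a-\psi(\theta)}$. This is the only property used in Appendix A.1, where sums may be replaced by integrals.

(b) Here $S\sim\mathcal N(\Sigma\theta,\Sigma)$, $Z(s)\propto e^{-s^\top\Sigma^{-1}s/2}$ and $\hat\theta=\Sigma^{-1}S$. With $v=\phi_a-\phi_b$,
$$\frac{Z(S-kv)}{Z(S)}=\exp\Big(k\langle\hat\theta,v\rangle-\frac{k^2}2\|v\|^2_{\Sigma^{-1}}\Big).$$
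Two Gaussians with covariance $\Sigma$ whose means differ by $kv$ have overlap $\exp(-k^2\|v\|^2_{\Sigma^{-1}}/8)$.

(c) By sufficiency, $f(s)=\mathbb E[\hat\pi_1\mid S=s]$ does not depend on $\theta$. Non-degradation and continuity force $\bar\pi_1=p_1$ for all small $\theta$ orthogonal to $\phi_1-\phi_2$. For such $\theta$,
$$\sum_sZ(s)\,(f(s)-p_1)\,e^{\langle\theta,s\rangle}=0.$$
By hypothesis, the attainable values of $s$ have distinct projections onto this hyperplane. The exponentials are therefore linearly independent there. Hence $f\equiv p_1$, and $\bar\pi=p$ for every $\theta$. □
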